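# Online Traveling Salesman Problems with Real-Time Service Commitments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online routing problems in general metric spaces in which every request must receive a binding answer as soon as it is revealed. Jaillet and Lu obtained the competitive ratio $\Theta(\sqrt{\log n})$ when accepted requests have no deadlines and the cost is the makespan plus rejection penalties. We give tight bounds when the answer also commits the server to a time, or when a quota must be met. Our algorithms are randomized, run in polynomial time, and are given an upper bound $n$ on the number of requests. Our lower bounds hold for all randomized algorithms, against an oblivious adversary.

Suppose that each request has a time window at least $1+\epsilon$ times as long as the diameter of the space, for a fixed $\epsilon\in(0,1]$, and that the server wants to accept as many requests as possible. We show that the best competitive ratio is $\Theta(\log^3 n)$, although it is constant when answers can wait. The upper bound holds for any number of servers. When a single server chooses the deadlines itself and minimizes their sum, the best ratio is $\Theta(\log^{3/2}n)$. Finally, with a quota of prizes, no finite ratio is possible without an estimate of the optimal cost. Given an upper bound $L$ on that cost and a fixed $\epsilon\le 1/2$, collecting a $1-\epsilon$ fraction of the quota with probability $1-\epsilon$ has worst-case expected cost $\Theta(L\log^2 n)$.

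**key words:** online, competitive analysis, traveling salesman problem, time windows, due dates

## 1 Introduction

In the online Traveling Salesman Problem (TSP), a server moves at unit speed in a metric space and learns of requests over time. If the server may turn requests down, it matters when it has to say so. Jaillet and Lu [15] compared two rules for minimizing the makespan plus the penalties of rejected requests. In their *basic* version decisions can wait, and the best deterministic competitive ratio is 2. In their *real-time* version decisions are immediate, and the ratio is $\Theta(\sqrt{\log n})$ when the number $n$ of requests is known. They asked whether a quota of prizes changes the nature of the real-time problem.

In that model an acceptance is a weak commitment, because any set of requests can be served by making the tour longer. A customer who books a delivery or a repair also expects to be told when the server will come. Each acceptance then uses up time that cannot be recovered. In this paper we determine the cost of real-time answers when the customer chooses the time, when the server chooses it, and when the server must meet a quota.

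### 1.1 Formal definitions of the problems

All three problems take place in a metric space with origin $o$ and distance $d$. Servers start at $o$ at time 0 and travel at speed at most one. Visits take no time. There are at most $n$ requests, and request $i$ has a location $l_i$ and a release date $r_i\ge 0$.

**Offline context:** All requests are known at time 0.

**Online context:** The bound $n$ is known. Request $i$ is revealed at time $r_i$ and must be answered before the next request is revealed, even if their release dates are equal. Answers are final. Routes may be changed freely, provided that all commitments are kept.

**Real-time TSP with Time Windows**

> **Instance:** There are $m$ servers, and the space has diameter at most $\Delta$. Request $i$ has a prize $w_i\in[1,P]$ and a window $[a_i,b_i]$, with $a_i\ge r_i$ and $b_i-a_i\ge(1+\epsilon)\Delta$. The parameters $\Delta$, $P$ and $\epsilon\in(0,1]$ are known.
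>
> **Answer:** Accept or reject. Some server must visit each accepted request during its window.
>
> **Objective:** Maximize the total prize of the accepted requests.

**Real-time Prize-Collecting TSP**

> **Instance:** There is one server and a known quota $Q>0$. Request $i$ has a prize $w_i\ge0$ and a penalty $p_i\ge0$.
>
> **Answer:** Accept or reject. The server must visit each accepted request on or after its release date, and then return to $o$.
>
> **Objective:** Minimize the makespan plus the penalties of the rejected requests. The offline server must collect prize at least $Q$. The requirement on the online server is stated in each theorem.

**Real-time Repairman with Promised Times**

> **Instance:** There is one server, and every request must be served.
>
> **Answer:** A due date $D_i$. The server must visit $l_i$ during $[r_i,D_i]$.
>
> **Objective:** Minimize $\sum_i D_i$. The offline optimum is thus the minimum sum of visiting times.

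### 1.2 Our contributions

For the TSP with time windows, we give an $O(\epsilon^{-2}\log^2 n\log(nP))$-competitive randomized algorithm. It works in every metric space, for any number of servers, and for any mixture of advance and immediate bookings. For fixed $\epsilon$ we prove a matching lower bound whenever $m$ and $\log P$ are at most $n^{1/3}$. With unit prizes the best ratio is therefore $\Theta(\log^3n)$.

None of the main assumptions can be dropped. Deterministic algorithms have ratio $\Omega(n)$. Windows shorter than $\Delta$ allow no finite ratio. If no bound on $n$ is known, then with one server and unit prizes the ratio $O(\log^3n)$ is impossible, although $O(\log^3n(\log\log n)^2)$ is achievable.

For the prize-collecting TSP, we answer the question of [15]: a quota does change the problem. No finite ratio is possible without information on the optimal cost. Given an upper bound $L$ on that cost, our algorithm collects $(1-\epsilon)Q$ with probability $1-\epsilon$ at expected cost $O(\epsilon^{-1}L\log^2n)$. Even collecting $Q/2$ with probability $1/2$ can cost $\Omega(L\log^2n)$.

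For the repairman with promised times, we show that the best randomized ratio is $\Theta(\log^{3/2}n)$.

The algorithms for known $n$ run in polynomial time and need no offline solver. The lower bounds allow unlimited computation, and they allow the route to be chosen after all requests are known.

### 1.3 Literature review

The closest model is that of Jaillet and Lu [15], and our lower bounds use their splitting construction with different request sequences. Elmachtoub and Levi [11] study immediate acceptance with penalties for other production costs. Immediate confirmation of requests with time windows has long been studied computationally, see for example [9, 17]. We are not aware of earlier competitive bounds for our three problems in general metric spaces.

Without commitments, constant ratios are known. Azar and Vardi [6] obtain one for the online TSP with time windows and unit service times, when the windows are longer than $(2+\epsilon)\Delta$. We follow them in cutting time into slots. For the online repairman problem, see Bienkowski et al. [8] and the references there.

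The closest algorithmic work concerns multicast admission. Awerbuch and Singh [5] and Goel et al. [13] give polylogarithmic guarantees for selecting requests while building trees in a given finite network. For $N$ nodes and $M$ multicast groups, [13] proves the upper bound $O((\log N+\log\log M)(\log N+\log M)\log N)$ and the lower bound $\Omega(\log N\log M)$. Those results concern edge capacities and depend on the size of the network. Ours concern travel time and depend on the number of requests.

Commitments have also been studied in scheduling. Fiat and Woeginger [12] minimize total completion time on one machine when each job must be placed as soon as it is presented. With $n$ unknown, they achieve the ratio $(\log n)^{1+\epsilon}$ and rule out $\log n$. Bansal et al. [7] study due-date quotation, and Chen et al. [10] study throughput with commitments. Aamand et al. [1] assign exact visiting times in a metric space and obtain the ratio $O(\log^2n)$ for the makespan.

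We use several known ideas. The coin flips in Section 2.2 are in the style of Meyerson [16], and their analysis uses the bound for greedy Steiner trees [14, 2]. Geometrically increasing selection probabilities, and lower bounds by repeated elimination, come from the "picking a winner" problem of Awerbuch et al. [3]. Passing rejected requests from one resource to the next comes from [4]. The main new step is to pick a winner among all short routes of an arbitrary metric space, with the optimal loss $O(\log^2 n)$.

**Outline:** Section 2 gives notations and two tools. Section 3 treats time windows, Section 4 quotas, and Section 5 promised times. Each of these sections starts with the lower bound. Section 6 lists open questions.

## 2 Notations and Tools

Logarithms are in base 2, and $n\ge2$. Powers of two may have negative exponents. We let $h$ be the smallest power of two with $h\ge1+\ln n$. We write $w(S)=\sum_{i\in S}w_i$.

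For a set $A$ of requests, $\tau(A)$ is the length of a shortest closed tour through $A$ and $o$, and $\mathrm{mst}(A)$ is the length of a minimum spanning tree on the same points. If $B\subseteq A$, then $\mathrm{mst}(B)\le\tau(A)$. A tour of length at most $2\,\mathrm{mst}(A)$ can be found in polynomial time.

The offline optimum is denoted by $\mathrm{OPT}$. A randomized algorithm is $c$-competitive if, on every fixed instance, its expected cost is at most $c\cdot\mathrm{OPT}$, or its expected prize is at least $\mathrm{OPT}/c$. In running times, an arithmetic operation, a distance query and a random draw each count as one step.

### 2.1 The splitting graph

The following graph $G$ is a version of the spaces in [15]. Start with an edge $oz$ of level 0 and length 1. For every edge $uv$ of level $j-1$, add countably many new vertices of level $j$, called the *midpoints* of $uv$. Join each of them to $u$ and to $v$ by edges of level $j$ and length $2^{-j}$. Repeat for all $j\ge1$, and use shortest-path distances.

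Give $o$ height 0, give $z$ height 1, and give a midpoint of $uv$ the average height of $u$ and $v$. The length of every edge is the difference between the heights of its ends. Every vertex lies on a path of length 1 from $o$ to $z$, so $G$ has diameter 1.

For a midpoint $x$ of $uv$, let $E(x)$ consist of $ux$, $xv$, and all edges obtained from these two by further splitting. A vertex is *below* $x$ if it is a midpoint of an edge of $E(x)$. For a set $X$ of midpoints, put
$$\Lambda(X)=\sum_{x\in X}2^{-\mathrm{level}(x)}.$$

**Lemma 1.** *Suppose that no vertex of $X$ is below another. Then any walks that start at $o$ and together visit $X$ have total length at least $\Lambda(X)$.*

*Proof.* Let $x\in X$ be a midpoint of $uv$. The subgraph $E(x)$ meets the rest of $G$ only at $u$ and $v$. A walk from $o$ to $x$ therefore contains a segment from $u$ or $v$ to $x$ that uses only edges of $E(x)$. By comparing heights, this segment has length at least $2^{-\mathrm{level}(x)}$. The sets $E(x)$, $x\in X$, are disjoint, so these lengths add up. $\square$

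### 2.2 A randomized filter

The next procedure has a parameter $\lambda>0$ and receives requests with weights $w_i\ge0$.

**Algorithm 1 (FILTER($\lambda$)).**

0. *Initialization: $V=\{o\}$.*
1. *On receiving request $i$, let $\delta_i=d(l_i,V)$ and $q_i=\min\{1,\lambda w_i/\delta_i\}$, with $q_i=1$ if $\delta_i=0$.*
2. *With probability $q_i$ the request passes, and $l_i$ is added to $V$. Otherwise it is stopped.*

**Lemma 2.** *Fix an input $I$ of at most $n$ requests, and let $A$ be the set of those that pass. Let $S\subseteq I$ lie on a walk of length at most $T$ starting at $o$. Then:*

*(a) $q_i\delta_i\le\lambda w_i$ for every $i$;*

*(b) $\mathbb E\,w(S\setminus A)\le hT/\lambda$;*

*(c) $\mathbb E\,\tau(A)\le 2T+2\lambda w(I\setminus S)$.*

*Proof.* Part (a) is immediate.

For (b), note that $(1-q_i)w_i\le q_i\delta_i/\lambda$. Indeed, the left side is 0 if $q_i=1$, and the right side is $w_i$ otherwise. Hence
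$$\mathbb E\,w(S\setminus A)\le\frac1\lambda\,\mathbb E\sum_{i\in S\cap A}\delta_i .$$
Sort the values in this sum as $\delta^{(1)}\ge\delta^{(2)}\ge\cdots$. The origin and the requests with the $j$ largest values are pairwise at distance at least $\delta^{(j)}$, because the earlier point of each pair was in $V$ when the later one arrived. The walk visits all these points, so $T\ge j\delta^{(j)}$. The sum is therefore at most $T\sum_{j\le n}1/j\le hT$.

For (c), take the walk and join each $i\in A\setminus S$ to the point of $V$ that was nearest to it on arrival. The result is connected and contains $A$ and $o$. By (a), its expected length is at most $T+\lambda w(I\setminus S)$. Traversing it twice gives a closed tour. $\square$

When the input of a filter is random, it will be independent of that filter's own coins. We then apply Lemma 2 conditionally on the input.

## 3 Real-time TSP with Time Windows

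Some condition on the windows is needed even without commitments, as observed in [6]. Take a space with very many points at mutual distance $\Delta$. At time $\Delta$, release one request at a random point, with a window that opens at once and is shorter than $\Delta$. An offline server is already there, whereas an online server arrives in time with arbitrarily small probability.

### 3.1 Lower bounds on competitive ratios

The online server faces three uncertainties. It does not know which locations will keep attracting requests. It has to resolve this question again at every distance scale. It also does not know how large the total demand will be. Each uncertainty costs a logarithmic factor.

The first two are captured by a random instance $\mathcal T(k)$ on $G$, in which all release dates are 0. Start with the path $\Pi_0=oz$. For $j=1,\dots,k$, hold a tournament on each of the $2^{j-1}$ edges of $\Pi_{j-1}$, one after the other:

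- The candidates are $2^k$ unused midpoints of the edge.
- There are $k$ rounds. In each round, every surviving candidate receives $2^{k-j}$ requests. A uniformly random half of the survivors is then eliminated.
- The last survivor is the *winner*, and the other candidates are *losers*.

The path $\Pi_j$ is obtained by routing each edge of $\Pi_{j-1}$ through its winner.

The instance has at most $k4^k$ requests. The path $\Pi_k$ has length 1 and carries
$$\sum_{j=1}^k 2^{j-1}\cdot k\cdot2^{k-j}=k^22^{k-1}$$
of them. No loser is below another, because only edges between winners, $o$ and $z$ are ever split.

**Lemma 3.** *Run any real-time algorithm on $\mathcal T(k)$, and let $X$ be the set of losers at which it accepts a request. The expected number of accepted requests is at most $2^{k+2}\,\mathbb E\Lambda(X)$.*

*Proof.* Fix a vertex $x$ of level $j$, and let $\alpha_x$ be the probability that the algorithm accepts some request at $x$. Condition on the history up to the first such acceptance. The elimination for the current round has not yet been drawn, and $x$ survives each remaining elimination with probability $1/2$.

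The expected number of requests at $x$ in this and later rounds is thus at most $2\cdot2^{k-j}$. Moreover, $x$ becomes a loser with probability at least $1/2$. So $x$ contributes at most $\alpha_x2^{k-j+1}$ to the expected number of acceptances, and at least $\alpha_x2^{-j-1}$ to $\mathbb E\Lambda(X)$. Sum over $x$. $\square$

**Theorem 1.** *Let $\epsilon\in(0,1]$, and let $m$ and $\log P$ be at most $n^{1/3}$. Every randomized real-time algorithm on $G$ has competitive ratio $\Omega(\log^2n\log(nP))$. For $m=P=1$, every deterministic algorithm has ratio at least $n/20$.*

*Proof.* All release dates are 0, and all windows are $[0,1+\epsilon]$. We present stages $t=1,\dots,J$. Stage $t$ consists of $m$ independent copies of $\mathcal T(k_t)$ on unused midpoints, with prize $y_t$ for each request. We will choose the parameters so that $u_t=y_t2^{k_t}$ doubles from each stage to the next.

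Let $X_t$ be the set of losers of stage $t$ at which the algorithm accepts a request. Each server travels at most 2 before the windows close. Lemma 1 therefore gives $\sum_t\Lambda(X_t)\le2m$.

Suppose that the algorithm is $c_t$-competitive on the instances that end after stage $t$. Its decisions up to that point do not depend on whether more stages follow. The offline servers can follow the $m$ final paths of stage $t$ and collect $mk_t^2u_t/2$. By Lemma 3,
$$\frac{mk_t^2u_t}{2c_t}\le4\sum_{t'\le t}u_{t'}\,\mathbb E\Lambda(X_{t'}).$$
Divide by $u_t$ and sum over $t$. Since $\sum_{t\ge t'}u_{t'}/u_t\le2$, we obtain
$$\sum_{t=1}^J\frac{k_t^2}{c_t}\le32.\tag{1}$$

First take $k_t=t$ and $y_t=1$. There are at most $2mJ4^J$ requests, so we can take $J=\Omega(\log n)$. By (1), the ratio is at least $J^3/96=\Omega(\log^3n)$.

Next take $k_t=k$, $y_t=2^{t-1}$ and $J=1+\lfloor\log P\rfloor$. There are at most $mJk4^k$ requests, so we can take $k=\Omega(\log n)$. The ratio is at least $Jk^2/32$. Together, the two bounds prove the first claim.

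Against a deterministic algorithm, release requests at an unused vertex of level 1 until one is accepted, then move to another such vertex. Stop after $n$ requests. By Lemma 1, at most four requests are accepted, so at most five vertices are used. The offline server collects at least $n/5$. $\square$

### 3.2 Choosing a single short route

We first solve a problem without time. We are given a length $s>0$ and a target $K>0$. At most $n$ requests arrive, with weights in $[0,K]$. Assuming that some walk of length $s$ carries weight $K$, we want to accept a heavy set that lies on a walk of length $O(s)$. Neither walk has to contain the origin.

We send the requests through $H$ filters in series. At each filter, the requests that pass are grouped into short *zones*. Each zone receives a lottery ticket, and tickets double in size from one filter to the next. A single random number selects at most one zone, and we accept the requests that join it.

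The analysis has two cases. If the tickets never run out, then much of the good walk passes the last filter, where the tickets are large. If they do run out, then the requests that created the zones at one filter had already earned a proportional expected gain at the preceding filter.

Let $H$ be the smallest positive integer with $2^H\ge128nhH$, so that $H=O(\log n)$. Define
$$\lambda=\frac{8hHs}{K},\qquad\pi_\ell=\frac{2^{\ell-H}}{20}\quad(1\le\ell\le H),\qquad\gamma=2560\,hH=O(\log^2n).$$
In this subsection the filters use the metric $\min\{d,s\}$, and their origin is an artificial point at distance $s$ from all other points. Thus every value $\delta_i$ is at most $s$. A value below $s$ is the true distance to an earlier request that passed the same filter.

**Algorithm 2 (PICK($s,K$)).**

0. *Initialization: create $H$ independent copies of FILTER($\lambda$), with no zones. Draw $U$ uniformly from $[0,1)$.*
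1. *Send a new request $i$ through filters $1,2,\dots,H$ until it is stopped. Perform Steps 2 and 3 for each filter $\ell$ that it passes.*
2. *Let $\delta$ be its distance at this filter, and let its size be $x_{\ell i}=\delta+\lambda w_i$. If $\delta<s$, let $Z$ be the current zone of the nearest earlier request that passed this filter.*

   *2a. If $\delta<s$ and $\mathrm{load}(Z)+x_{\ell i}<s$, place $i$ in $Z$ and add $x_{\ell i}$ to the load of $Z$.*

   *2b. Otherwise, place $i$ in a new zone by itself. If $\delta<s$, also retire $Z$ and divide its members among at most four new zones, each lying on a path of length at most $s$.*
3. *Each new zone has load 0. Its ticket is the next unused half-open interval of length $\pi_\ell$ in $[0,\infty)$. All filters share this half-line, and tickets are never reused.*
4. *Accept $i$ if $U$ lies in the ticket of a zone in which $i$ has just been placed.*

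Only Step 4 depends on $U$.

**Lemma 4.** *Step 2b can be carried out in polynomial time. The accepted requests have total weight at most $2K$ and lie on a path of length at most $4s$, which can also be found in polynomial time. After each request, the number of zones ever created at filter $\ell$ is at most $5/s$ times the total size of the requests that have passed it.*

*Proof.* A new zone has a spanning tree of length at most $s$. Step 2a adds an edge of length $\delta$ and raises the load by at least $\delta$. Every zone therefore has a spanning tree of length less than $2s$, and hence a spanning path of length less than $4s$. Cutting this path at the multiples of $s$ gives the division in Step 2b.

Tickets are disjoint, so all accepted requests were placed in one zone. At most one of them was placed there by Step 2b, and it has weight at most $K$. The others contributed to the load, so their total weight is at most $s/\lambda\le K$.

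Each use of Step 2b creates at most five zones. Charge it to the size of the current request and to the sizes that make up the load of the retired zone, if there is one. The charge is at least $s$, and no size is charged twice. $\square$

**Lemma 5.** *If a walk of length at most $s$ carries weight at least $K$, then PICK accepts expected weight at least $K/\gamma$.*

*Proof.* Let $X_{\ell i}$ indicate that request $i$ passes filter $\ell$, with $X_{0i}=1$. Call a request *early* if the tickets issued before its arrival have total length at most $1/2$. The early requests form a prefix of the input.

One request creates tickets of total length at most $5\sum_\ell\pi_\ell<1/2$. All tickets that exist just after an early request is processed therefore lie in $[0,1)$. Given the coins of the filters, an early request $i$ is accepted with probability $\sum_\ell\pi_\ell X_{\ell i}$. So the expected accepted weight is at least $\mathbb EY$, where
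$$Y=\sum_{i\text{ early}}w_i\sum_{\ell=1}^H\pi_\ell X_{\ell i}.$$
We distinguish two cases.

1. *With probability at least $3/4$, all requests are early.* Let $S$ be the set of requests on the given walk. In the metric of the filters, $S$ lies on a walk of length at most $2s$ from the origin. By Lemma 2(b), each filter stops expected weight at most $2sh/\lambda=K/(4H)$ from $S$. By Markov's inequality, with probability at least $1/2$ the filters together stop at most $K/2$ from $S$, and then weight at least $K/2$ passes filter $H$. Thus $Y\ge\pi_HK/2$ with probability at least $1/4$, and $\mathbb EY\ge K/160$.

2. *With probability more than $1/4$, some request is not early.* Let $\Gamma$ be the total length of the tickets created by early requests. Then $\mathbb E\Gamma\ge1/8$. By Lemma 4,
$$\Gamma\le\frac5s\sum_{i\text{ early}}\sum_\ell\pi_\ell X_{\ell i}x_{\ell i}.$$
Whether $i$ is early is determined before its coins are tossed. Given the history before its coin at filter $\ell$, Lemma 2(a) bounds the expectation of $X_{\ell i}x_{\ell i}$ by $2\lambda w_iX_{\ell-1,i}$. Since $\pi_\ell=2\pi_{\ell-1}$ for $\ell\ge2$,
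$$\frac18\le\frac{10\lambda}{s}\,\mathbb E\sum_{i\text{ early}}w_i\sum_\ell\pi_\ell X_{\ell-1,i}\le\frac{80hH}{K}\big(\pi_1nK+2\,\mathbb EY\big).$$
The choice of $H$ gives $\pi_1n\le1/(1280hH)$. Hence $\mathbb EY\ge K/(2560hH)$. $\square$

When prizes lie in $[1,P]$ and no target is given, we guess one. A *picker* draws $K$ uniformly from the powers of two in $[1,nP]$, and runs PICK($s,K$) with weights $\min\{w_i,K\}$. Let $W>0$ be the largest prize on a walk of length $s$. One of the possible guesses lies in $(W/2,W]$, and for that guess the truncated weight of the walk is at least $K$. By Lemma 5, the picker collects expected prize at least
$$W/\gamma',\qquad\text{where }\gamma'=2\gamma\,(1+\log(nP)).\tag{2}$$

### 3.3 A best possible online algorithm

We first simplify the instance. At most $n$ servers are useful, so we assume $m\le n$. We also shorten every window longer than $(n+2)\Delta$ to $[a_i,a_i+(n+2)\Delta]$.

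This reduces the optimum by a factor of at most two. Indeed, the part of an optimal solution with unchanged windows remains feasible. Alternatively, one server can serve all the shortened requests in order of $a_i$, reaching each by time $a_i+n\Delta$.

Put $s=\epsilon\Delta/8$ and $\sigma=\Delta+4s=(1+\epsilon/2)\Delta$.

**Algorithm 3 (BOOK).**

0. *Initialization: draw $\theta$ uniformly from $[0,\sigma)$. The slots are the intervals $[\theta+j\sigma,\theta+(j+1)\sigma]$, $j\ge0$. Each pair (slot, server) has its own independent picker, created when first needed. Order the pairs lexicographically.*
1. *Offer a new request, in this order, to the pairs whose slot lies inside its window. Stop as soon as a picker accepts it. If none does, reject it.*
2. *In each slot, each server visits the requests accepted by its picker for that slot, along the path given by Lemma 4.*

A request accepted for a slot has been released by the start of that slot. The server needs time at most $\Delta$ to reach the path and at most $4s$ to traverse it. Hence all commitments are kept. Each request is offered to $O(n^2)$ pickers, so the algorithm runs in polynomial time.

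**Theorem 2.** *In every metric space and for any number of servers, if all windows have length at least $(1+\epsilon)\Delta$, then BOOK is $O(\epsilon^{-2}\log^2n\log(nP))$-competitive. For fixed $\epsilon$, this is best possible in the range of Theorem 1.*

*Proof.* Fix an optimal solution of the shortened instance, of value $\mathrm{OPT}'\ge\mathrm{OPT}/2$. For each request $i$ that it serves, choose an interval of length $(1+\epsilon)\Delta$ that lies in the window of $i$ and contains its visiting time.

This interval contains at most one slot, and it contains one with probability $(\epsilon\Delta/2)/\sigma\ge\epsilon/3$. In that case, assign $i$ to the pair formed by this slot and the offline server that visits $i$. Let $O_b$ be the set assigned to pair $b$, and let $O$ be the union of these sets. Then $\mathbb E\,w(O)\ge\epsilon\,\mathrm{OPT}'/3$.

Now fix $\theta$. The requests of $O_b$ are visited by one offline server within a period of length $\sigma+\epsilon\Delta\le20s/\epsilon$. They therefore lie on at most $21/\epsilon$ walks of length $s$.

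Let $I_b$ be the input of picker $b$, let $A_b$ be the set it accepts, and let $A=\bigcup_bA_b$. The input $I_b$ depends only on the random choices of the pickers before $b$. Also, $O_b\setminus A\subseteq I_b$. Conditioning on $I_b$ and applying (2), we get
$$\mathbb E\,w(A_b)\ge\frac{\epsilon}{21\gamma'}\,\mathbb E\,w(O_b\cap I_b)\ge\frac{\epsilon}{21\gamma'}\,\mathbb E\,w(O_b\setminus A).$$
The sets $A_b$ are disjoint, and so are the sets $O_b$. Summing over $b$ gives
$$\mathbb E\,w(A)\ge\frac{\epsilon}{21\gamma'}\big(w(O)-\mathbb E\,w(A)\big).$$
Averaging over $\theta$, we conclude that the competitive ratio is at most $(6/\epsilon)(1+21\gamma'/\epsilon)$. $\square$

If answers could wait, each pair could choose, at the start of its slot, a best walk of length $s$ among the remaining eligible requests. The same proof with $\gamma'=1$ would give the ratio $O(\epsilon^{-2})$. The whole dependence on $n$ is thus due to real-time commitment.

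**Corollary 1.** *Fix $\epsilon$, let $m=P=1$, and suppose that no bound on the number $n$ of requests is known. Then a randomized algorithm achieves the ratio $O(\log^3n(\log\log n)^2)$, and no algorithm achieves $O(\log^3n)$.*

*Proof.* Draw $j\ge1$ with probability $1/(j(j+1))$. Run BOOK with the bound $2^{2^j}$, and reject all requests beyond that number. For $n\ge3$, the guess $j=\lceil\log\log n\rceil$ gives a bound between $n$ and $n^2$. This proves the first claim.

A ratio of $O(\log^3n)$ would give $c_t=O(t^3)$ in (1), with $k_t=t$ and for every $J$. This is impossible, because the harmonic series diverges. $\square$

## 4 Real-time Prize-Collecting TSP

### 4.1 Lower bounds on competitive ratios

**Theorem 3.** *Consider randomized algorithms that collect at least $Q/2$ with probability at least $1/2$ on every feasible instance.*

*(a) No such algorithm has a finite competitive ratio.*

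*(b) Suppose that the algorithm is given $L$, and that the requirement applies only to instances with $\mathrm{OPT}\le L$. Then some such instance forces an expected cost of $\Omega(L\log^2n)$.*

*Both statements hold with all penalties and release dates equal to zero.*

*Proof.* For (a), present a request of prize $Q$ at distance 1 from $o$. It may be the only request, so it must be accepted with probability at least $1/2$. Then present a request of prize $Q$ at $o$. The optimal cost is now 0.

For (b), use $\mathcal T(k)$ with unit prizes, $Q=k^22^{k-1}$ and $L=2$. The expected number of accepted requests is at least $Q/4$. By Lemmas 1 and 3, the expected length of the tour is at least $Q/2^{k+4}=k^2/32$. We can take $k=\Omega(\log n)$. $\square$

### 4.2 A best possible algorithm when a cost bound is known

Let $0<\epsilon\le1/2$, $K=\epsilon Q$ and $R=\lceil6\gamma/\epsilon\rceil$.

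**Algorithm 4 (COLLECT).**

0. *Initialization: create $R$ independent copies of PICK($L,K$) and one copy of FILTER(1).*
1. *Reject request $i$ if $r_i>L$ or $d(o,l_i)>L/2$.*
2. *Otherwise, offer it to the copies of PICK in order, with weight $\min\{w_i,K\}$, until one accepts it. Also give it to the filter, with weight $p_i$. Accept it if some copy accepts it or if it passes the filter.*
3. *Starting at time $L$, make one round trip for each copy of PICK, and one for the requests that passed the filter.*

**Theorem 4.** *Let $L>0$. If $\mathrm{OPT}\le L$, then COLLECT has expected cost $O(\epsilon^{-1}L\log^2n)$ and collects at least $(1-\epsilon)Q$ with probability at least $1-\epsilon$.*

*Proof.* Let $S$ be the set served by an optimal solution. Step 1 rejects no request of $S$. Each copy of PICK needs a round trip of length at most $5L$. By Lemma 2(c), the spanning-tree tour for the filter has expected length at most $4L$. By Lemma 2(b), the expected penalties are at most $hL$ on $S$, and they are at most $L$ outside $S$. The expected cost is therefore $O((R+h)L)$.

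Let $Z_j\in[0,2K]$ be the total truncated weight accepted by copy $j$. Let $F_j$ be the event that copies $1,\dots,j$ together collect true prize less than $(1-\epsilon)Q$ over the whole input.

Condition on all random choices of the first $j-1$ copies. On $F_{j-1}$, the requests of $S$ that reach copy $j$ have prize at least $K$, and hence truncated weight at least $K$. Lemma 5 then gives $\mathbb EZ_j\ge K/\gamma$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $e^{-Z_j/(2K)}$ is at most $e^{-1/(4\gamma)}$. As $F_j\subseteq F_{j-1}$, induction gives
$$\mathbb E\Big[\mathbf 1_{F_R}\exp\Big(-\sum_{j\le R}\frac{Z_j}{2K}\Big)\Big]\le e^{-R/(4\gamma)}.$$
On $F_R$ we have $\sum_jZ_j\le Q=K/\epsilon$. Thus
$$\Pr(F_R)\le e^{1/(2\epsilon)-R/(4\gamma)}\le e^{-1/\epsilon}\le\epsilon.\qquad\square$$

## 5 Real-time Repairman with Promised Times

### 5.1 Lower bound on competitive ratios

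Early due dates are scarce. Each time the number of requests doubles, the server must give early dates to many of the newcomers. We arrange that doing so costs $\Omega(\sqrt{\log n})$ in travel every time, and that there are $\Omega(\log n)$ doublings.

**Theorem 5.** *Every randomized algorithm for the repairman with promised times on $G$ has competitive ratio $\Omega(\log^{3/2}n)$.*

*Proof.* Let $q$ be a positive integer and let $k=q^2$. We present independent phases $t=1,\dots,k$, with all release dates 0. Put $W_t=2^{k+t}$. Phase $t$ starts with the path $oz$ and has $k$ steps. In each step:

- Choose an unused midpoint of every edge of the current path, and divide $W_t$ requests equally among these points.
- After the due dates are given, declare the step a *decoy* with probability $1/q$, and leave the path unchanged. Otherwise, route the path through the new points.

There are at most $k2^{2k+1}$ requests, so we can take $q=\Omega(\sqrt{\log n})$. The points of any one step have $\Lambda$-value $1/2$. No point of a decoy step is below another.

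*The online cost.* Put $\beta=kq/4$. Let $\phi_t$ be the expected fraction of the requests of phase $t$ whose due dates are at most $\beta$. Let $X$ be the set of points of decoy steps that have at least one such request.

Within a step, the fraction of points with such a request is at least the fraction of such requests. The decoy coin is independent of both. Hence
$$\mathbb E\Lambda(X)\ge\sum_t\frac1q\cdot\frac12\cdot k\phi_t=\frac q2\sum_t\phi_t.$$
The server visits $X$ by time $\beta$, so $\Lambda(X)\le\beta$ by Lemma 1. Therefore $\phi_t\le1/2$ for some $t$. On the instance that ends after this phase, the expected online cost is at least $\beta kW_t/2$.

*The offline cost.* Say that phase $t-a$ has age $a$. Each phase needs one *main* tour of length 2, along its final path and back, and one tour of length 2 for each decoy step. Let $B_a$ be the number of decoy steps of age $a$. It is binomial with mean $q$, so $\mathbb E[B_aB_{a'}]\le q^2+q\le2k$ for all $a$ and $a'$.

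Alternate between main tours and decoy tours, taking each kind in order of increasing age. The main tour of age $a$ ends by time $4(a+1)$. The decoy tours of age $a$ end by time $4(B_0+\dots+B_a)$. Thus
$$\mathbb E\,\mathrm{OPT}\le\sum_{a\ge0}2^{-a}W_t\big(4(a+1)k+8(a+1)k\big)=48kW_t.$$
The competitive ratio is at least $\beta/96=q^3/384$. $\square$

### 5.2 A best possible online algorithm

We use one copy of FILTER($\mu$) for each power of two $\mu$, with unit weights, the true metric and the true origin. A request tries these filters in increasing order of $\mu$. Its due date is based on the current length of a spanning tree for the filter that it passes.

Put $\rho_i=\max\{r_i,d(o,l_i)\}$, so that $\sum_i\rho_i\le\mathrm{OPT}$. Requests with $\rho_i=0$ are served at time 0, and we disregard them. Let $c=\lceil2\log n\rceil+3$. Let $A_\mu$ be the set of requests that have passed FILTER($\mu$).

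**Algorithm 5 (QUOTE).**

1. *For a new request $i$, start at the smallest power of two $\mu\ge\rho_i/n$. Offer the request to the filters $\mu,2\mu,4\mu,\dots$ until it passes one, say $\mu_i$.*
2. *Let $T_i$ be the smallest power of two that is at least $\max\{\rho_i,\mathrm{mst}(A_{\mu_i})\}$, where $A_{\mu_i}$ now includes $i$. Promise $D_i=4cT_i$.*
3. *For each power of two $T$, use the period $[2cT,4cT]$ to serve the requests with $T_i=T$. Make one round trip for each value of $\mu_i$ among them.*

**Lemma 6.** *QUOTE runs in polynomial time and keeps all its promises.*

*Proof.* A filter with $\mu\ge\rho_i$ passes request $i$ with certainty. So the request tries $O(\log n)$ filters, and $\rho_i/n\le\mu_i<2\rho_i$. Filters and periods that receive no request need no work.

Every request of $A_\mu$ is within distance $n\mu$ of $o$, so $\mathrm{mst}(A_\mu)\le n^2\mu$. It follows that $\mu_i/2<T_i<2n^2\mu_i$. For a given $T$, at most $c$ values of $\mu_i$ can therefore occur.

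Fix a pair $(\mu,T)$, and consider the last request that receives this pair. Just after it arrives, $A_\mu$ contains all requests with this pair, and $\mathrm{mst}(A_\mu)\le T$. These requests can thus be served by a round trip of length at most $2T$. All of them are released by time $T$. Hence the trips fit into $[2cT,4cT]$. The periods for different $T$ do not overlap. $\square$

Fix an optimal offline route, with visiting times $C_i$. Define
$$N(T)=|\{i:C_i>T\}|,\qquad\Phi(\mu)=\min_{T\ge0}\big(T+\mu N(T)\big).$$
Then $\Phi(\mu)\le n\mu$ and $\Phi(2\mu)\le2\Phi(\mu)$. All sums over $\mu$ or $T$ below run over the powers of two.

**Lemma 7.** $\sum_\mu\Phi(\mu)^2/\mu\le64\,\mathrm{OPT}$.

*Proof.* We may assume that there is at least one request. For each $\mu$, let $T(\mu)$ be the smallest power of two $T$ with $\mu N(T)\le T$. Then $\Phi(\mu)\le2T(\mu)$.

If $T(\mu)=T$, minimality gives $1/\mu<2N(T/2)/T$. The sum of $1/\mu$ over all such $\mu$ is therefore at most $4N(T/2)/T$. Hence
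$$\sum_\mu\frac{\Phi(\mu)^2}{\mu}\le16\sum_TT\,N(T/2)=16\sum_i\sum_{T<2C_i}T\le64\sum_iC_i.\qquad\square$$

**Theorem 6.** *QUOTE is $O(\log^{3/2}n)$-competitive in every metric space, and this is best possible for general metric spaces.*

*Proof.* Let $I_\mu$ be the full input of FILTER($\mu$), and let $A_\mu$ now denote its final set. Step 2 gives $D_i\le8c\,(\rho_i+\tau(A_{\mu_i}))$. Therefore
$$\sum_iD_i\le8c\Big(\mathrm{OPT}+\sum_\mu|I_\mu|\,\tau(A_\mu)\Big).\tag{3}$$

The input $I_\mu$ depends only on the coins of filters with smaller parameters. Let $R_\mu$ be the number of requests that FILTER($\mu$) stops. For any $T\ge0$, apply Lemma 2 with $S=\{i\in I_\mu:C_i\le T\}$. Choosing the best $T$ separately in parts (c) and (b) gives
$$\mathbb E[\tau(A_\mu)\mid I_\mu]\le2\Phi(\mu),\qquad\mathbb ER_\mu\le\min_{T\ge0}\Big(N(T)+\frac{hT}{\mu}\Big)=\frac h\mu\,\Phi(\mu/h).$$

A request of $I_\mu$ either starts at $\mu$ or was stopped at $\mu/2$. If request $i$ starts at $\mu$, then $2\Phi(\mu)\le2n\mu<4\rho_i$. Consequently,
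$$
\begin{aligned}
\mathbb E\sum_\mu|I_\mu|\,\tau(A_\mu)
&\le4\,\mathrm{OPT}+\sum_\mu2\Phi(2\mu)\,\mathbb ER_\mu\\
&\le4\,\mathrm{OPT}+4\sqrt h\sum_\mu\frac{\Phi(\mu)}{\sqrt\mu}\cdot\frac{\Phi(\mu/h)}{\sqrt{\mu/h}}\\
&\le\big(4+256\sqrt h\big)\,\mathrm{OPT}.
\end{aligned}
$$
The last step uses the Cauchy–Schwarz inequality, Lemma 7, and the fact that $h$ is a power of two.

By (3), the competitive ratio is at most $8c\,(5+256\sqrt h)=O(\log^{3/2}n)$. Theorem 5 gives the matching lower bound. $\square$

## 6 Conclusions

The cost of answering in real time depends on what the answer commits the server to. For randomized algorithms in general metric spaces, with $n$ known, it is $\Theta(\log^{3/2}n)$ when the server chooses the due dates. It is $\Theta(\log^3n)$ when customers with unit prizes choose windows of length at least $(1+\epsilon)\Delta$. Both problems have constant ratios when answers can wait. Several questions remain open.

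Our lower bounds use a space with many alternative midpoints at every scale. We do not know the best ratios in the Euclidean plane, or as a function of the size of a known finite network.

The algorithm for promised times is randomized and treats all requests equally. It would be interesting to know whether a deterministic algorithm achieves the same ratio, and how the ratio changes for a weighted sum of due dates.
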